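# Polyhedral rigidity of the value function constraint qualification in tame convex multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafhim and Zemkoho derived optimality conditions for multiobjective bilevel programs from a calmness condition involving the lower-level frontier map. We determine when this condition is generically available. Consider a convex lower-level problem with $q$ objectives, whose data are locally Lipschitz and definable (for instance, semialgebraic) and whose feasible sets are compact and of dimension greater than $q$. We prove that the condition holds at all lower-level solutions, for a dense set of linear perturbations of the objectives, if and only if the problem is polyhedral with normals and slopes taken from a finite list independent of the upper-level variable. Otherwise, for an open set of perturbations, it fails at some solution, even in Hölder form with any exponent above $1/2$. If the problem is nonpolyhedral on an open set of feasible parameters, the multiplier rule itself fails at the unique global solution of an open set of bilevel programs. Examples show that the dimension and definability assumptions cannot be removed.

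## 1. Introduction

In an optimistic multiobjective bilevel program, a leader optimizes over the Pareto solutions of a follower:
$$\mathbb R^p_+\text{-}\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x).\tag{MUL}$$
Here $X\subset\mathbb R^n$, and $S(x)\subset\mathbb R^m$ is the set of efficient, or weakly efficient, solutions of
$$\mathbb R^q_+\text{-}\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x).\tag{L[x]}$$
Lafhim and Zemkoho [12] replace the constraint $y\in S(x)$ by
$$y\in Y(x),\qquad f(x,y)\in\Phi(x):=f(x,S(x)),\tag{1.1}$$
where $\Phi$ is called the frontier map. Their optimality conditions rest on the generalized value function constraint qualification (GVFCQ), which asks that the violation of (1.1) bound the distance to $\operatorname{gph}S$ linearly. The concrete class they treat is $f(x,y)=Cy$, $Y(x)=\{y:Ax+By\le d\}$, under additional hypotheses [12, Propositions 3.4 and 3.5]. We ask how far this class can be enlarged.

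The known positive results for such models come from Hoffman's lemma [9]. For $q=1$, see [15] and [13, Theorem 4.1]. Weak sharp minima of linear and piecewise linear multiobjective problems are studied in [4, 10], and a Hoffman bound is used for parametric ones in [1]. On the negative side, value function calmness is known to be restrictive when $q=1$ [7], and [13] has examples in which it is lost because the cost or the constraint matrix depends on $x$. Hoff and Mehlitz [8] examine closedness and coderivatives of $\Phi$. Rigidity theorems for other lower-level assumptions, such as linear independence and strict complementarity, appear in [11]. We know of no earlier description of the problems for which the GVFCQ is generically valid.

We give one for convex problems with locally Lipschitz, definable data and compact feasible sets of dimension greater than $q$. Replace $f(x,y)$ by $f(x,y)+Cy$. Theorem 3.7 states that the GVFCQ holds at all solutions for a dense set of $C\in\mathbb R^{q\times m}$ if and only if
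$$Y(x)=\{y:By\le b(x)\},\qquad f_i(x,y)=\max_j\,\bigl(A_iy+\beta_i(x)\bigr)_j\quad\text{for }y\in Y(x),\tag{1.2}$$
with constant matrices $B,A_1,\dots,A_q$ and locally Lipschitz functions $b,\beta_1,\dots,\beta_q$. Thus, within this class and in this generic sense, Hoffman's lemma is the only source of the GVFCQ. If the problem is nonpolyhedral on an open subset of $X$, Theorem 4.1 shows that the multiplier rule of [12] also fails, for an open set of matrices $C$ and quadratic upper-level objectives.

The sufficiency of (1.2) is routine, and our contribution is its necessity. For one objective and no parameter, necessity is essentially known: it follows from the generic theory of Bolte, Daniilidis and Lewis [2], and is close to Durier's characterization of locally polyhedral functions [6]. With several objectives, curvature alone is no obstruction, since the efficient set can follow it (Example 5.1). Our proof locates curvature that the efficient set cannot follow, by slicing the feasible set in the spirit of the $\varepsilon$-constraint method. A second argument excludes faces that turn as $x$ varies. It extends the mechanism of the scalar examples in [7, 13].

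Section 2 collects tools, Section 3 proves the characterization, Section 4 treats optimality conditions, and Section 5 gives examples.

## 2. Preliminaries

### 2.1. Tools from variational analysis and tame geometry

Norms are Euclidean, $d$ denotes distance, and $\delta_D$ is the indicator function of $D$. We write $N$ and $\partial$ for the limiting normal cone and subdifferential. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\Delta=\{\lambda\in\mathbb R^q_+:\mathbf 1\cdot\lambda=1\}$.

A convex function is *polyhedral* if its epigraph is a polyhedron. A closed proper convex function is polyhedral if and only if its conjugate is [14, Theorem 19.2]. Hoffman's lemma [9] states that for every matrix $M$ there is $\kappa$ with
$$d\bigl(y,\{y':My'\le r\}\bigr)\le\kappa\|(My-r)_+\|$$
for all $y$ and all $r$ for which the system is solvable.

*Definable* refers to a fixed o-minimal structure on the real field. The reader may substitute "semialgebraic". We use the following standard facts [5].

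**(T1)** A definable set has finitely many connected components, all definable. If its interior is empty, it is nowhere dense. A definable map on an open set is $C^3$ on a dense open definable subset.

**(T2)** A definable set in $\mathbb R^k\times\mathbb R^l$ has nonempty interior if and only if the set of $u\in\mathbb R^k$ whose fiber has nonempty interior has nonempty interior.

**(T3)** The finite members of a definable family of sets have bounded cardinality. A point can be selected definably from each nonempty member.

We also need one consequence of (T1).

**(T4)** Let $g$ be a continuous definable convex function on a convex set $D$ with nonempty interior. If $\nabla^2g=0$ on a dense open definable subset of $D$, then $g$ is a maximum of finitely many affine functions on $D$.

Indeed, $g$ is affine on each of the finitely many components of that subset, and each of these affine functions minorizes $g$.

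### 2.2. Multiobjective optimization concepts

Let $q\ge1$, and let $x$ range over a nonempty open set $U\subset\mathbb R^n$. Our assumptions are as follows.

**(A1)** The map $f:U\times\mathbb R^m\to\mathbb R^q$ is locally Lipschitz, and each $f_i(x,\cdot)$ is convex. The sets $Y(x)$ are nonempty, compact and convex, and $Y$ is locally Lipschitz in the Hausdorff distance.

**(A2)** The set $U$, the map $f$ and the set $\operatorname{gph}Y$ are definable.

**(A3)** $\dim Y(x)>q$ for all $x\in U$.

For $C\in\mathbb R^{q\times m}$, put $f_C(x,y)=f(x,y)+Cy$. A point $y\in Y(x)$ is *efficient* if no $y'\in Y(x)$ has $f_C(x,y')\le f_C(x,y)$ with different values. It is *weakly efficient* if no $y'\in Y(x)$ has $f_C(x,y')<f_C(x,y)$. The corresponding solution and frontier maps are $S_C^E,\Phi_C^E$ and $S_C^W,\Phi_C^W$. We write $S_C,\Phi_C$ for either choice.

By convexity, $y\in S^W_C(x)$ if and only if $y$ minimizes $\mu\cdot f_C(x,\cdot)$ over $Y(x)$ for some $\mu\in\Delta$. If $\mu>0$, then $y\in S_C^E(x)$.

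We call (L[x]) *polyhedral* if
$$\Gamma(x)=\{(y,t)\in Y(x)\times\mathbb R^q:t\ge f(x,y)\}$$
is a polyhedron. Equivalently, $Y(x)$ is a polytope on which each $f_i(x,\cdot)$ is a maximum of finitely many affine functions. For any fixed $\lambda>0$, this is also equivalent to polyhedrality of $\lambda\cdot f(x,\cdot)+\delta_{Y(x)}$, because convex summands of an affine function are affine.

Finally, $\Gamma(x)$ is the convex hull of its extreme points plus $\{0\}\times\mathbb R^q_+$. It is therefore a polyhedron exactly when it has finitely many extreme points. By (T3), polyhedrality is a definable condition in any definable family of such problems.

## 3. Generalized value function constraint qualification

We recall the two conditions studied in [12]. Put
$$\rho_C(x,y)=d\bigl((x,f_C(x,y)),\operatorname{gph}\Phi_C\bigr).$$

**Definition 3.1.** The *GVFCQ* holds at $(\bar x,\bar y)\in\operatorname{gph}S_C$ if, for some $\kappa$ and all $(x,y)\in\operatorname{gph}Y$ near $(\bar x,\bar y)$,
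$$d\bigl((x,y),\operatorname{gph}S_C\bigr)\le\kappa\,\rho_C(x,y).$$
The *local uniform weak sharp minimum* (LUWSM) condition holds there if, for some $\kappa$ and all such $(x,y)$,
$$d(y,S_C(x))\le\kappa\,d\bigl(f_C(x,y),\Phi_C(x)\bigr).$$
If the latter inequality holds on all of $\operatorname{gph}Y$, we speak of the *UWSM* condition.

The first inequality is the error bound form of the calmness property in [12, Definition 3.1]. Both local conditions imply the case $\gamma=1$ of
$$d\bigl((x,y),\operatorname{gph}S_C\bigr)\le\kappa\,d\bigl(f_C(x,y),\Phi_C(x)\bigr)^\gamma\quad\text{for }(x,y)\in\operatorname{gph}Y\text{ near }(\bar x,\bar y).\tag{3.1}$$
Their Hölder versions of order $\gamma$ imply (3.1) with the same $\gamma$.

**Definition 3.2.** A point $(\bar x,\bar y)\in\operatorname{gph}S^E_C$ is *degenerate* if there are $K>0$ and points $(x_s,y_s)\in\operatorname{gph}Y$, converging to it as $s\downarrow0$, with
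$$d\bigl((x_s,y_s),\operatorname{gph}S_C^W\bigr)\ge s/K,\qquad d\bigl(f_C(x_s,y_s),\Phi^E_C(x_s)\bigr)\le Ks^2 .$$

At a degenerate point, (3.1) fails for every $\gamma>1/2$ and for both solution concepts.

We begin with sufficiency.

**Proposition 3.3.** *Assume (A1) and (1.2). Then, for every $C$, the UWSM condition holds and the GVFCQ holds at every point of $\operatorname{gph}S_C$.*

*Proof.* Let $(x',z)\in\operatorname{gph}\Phi_C$. For either solution concept, the set $\{y'\in Y(x'):f_C(x',y')\le z\}$ is nonempty and contained in $S_C(x')$. If $C_i$ is the $i$th row of $C$, this set is given by
$$By'\le b(x'),\qquad (A_i+\mathbf 1C_i)y'\le z_i\mathbf 1-\beta_i(x')\quad(i=1,\dots,q).$$
The matrix of the system does not depend on $(x',z)$. Hoffman's lemma gives $\kappa$ such that, for all $(x,y)\in\operatorname{gph}Y$,
$$d(y,S_C(x'))\le\kappa\Bigl(\|f_C(x,y)-z\|+\|b(x)-b(x')\|+\sum_i\|\beta_i(x)-\beta_i(x')\|\Bigr).$$
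Taking $x'=x$ gives the UWSM condition. Taking $x,x'$ near $\bar x$ and using the Lipschitz continuity of $b$ and $\beta_i$ gives the GVFCQ. ∎

For necessity, we first show that curvature survives slicing in codimension $q-1$. When $q=1$, the objects $T,a,R,Z$ below are absent.

**Lemma 3.4.** *Let $D\subset\mathbb R^m$ be compact, convex and definable, with $\dim D>q$. Let $g:\mathbb R^m\to\mathbb R$ be convex and definable, and suppose that $g+\delta_D$ is not polyhedral. Then, for all $(T,a)$ in a nonempty open subset of $\mathbb R^{(q-1)\times m}\times\mathbb R^{q-1}$, the slice $D'=\{y\in D:Ty=a\}$ is nonempty and $g+\delta_{D'}$ is not polyhedral.*

*Proof.* After translating and restricting to the affine hull of $D$, we may assume $0\in\operatorname{int}D$ and $m\ge q+1$.

Suppose first that $g$ is $C^2$ near some $y_0\in\operatorname{int}D$, and that $e^\top\nabla^2g(y_0)e>0$ for some $e$. Choose $T$ of rank $q-1$ with $Te=0$, and put $a=Ty_0$. Every nearby slice contains a short segment near $y_0$, almost parallel to $e$, on which $g$ is strictly convex.

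Otherwise, $g$ is a maximum of finitely many affine functions on $D$, by (T1) and (T4). So $D$ is not a polytope, and its gauge $\omega$ is not polyhedral. By the same facts, $\omega$ is $C^2$ near some $y_0$ with $\nabla^2\omega(y_0)\ne0$. By homogeneity we may take $\omega(y_0)=1$, and then
$$\nabla\omega(y_0)\cdot y_0=1,\qquad\nabla^2\omega(y_0)y_0=0 .$$
Hence there is $e$ with $\nabla\omega(y_0)\cdot e=0$ and $e^\top\nabla^2\omega(y_0)e>0$.

The plane spanned by $y_0$ and $e$ meets the boundary of $D$ transversally at $y_0$, in a curve of nonzero curvature. By the implicit function theorem, all nearby affine planes also meet the boundary in a curved arc. As $m-q+1\ge2$, we can choose $T$ of rank $q-1$ with $Ty_0=Te=0$. Put $a=0$. Every nearby slice has such a planar section, so it is not a polytope. ∎

**Proposition 3.5.** *Assume (A1)–(A3), and suppose that (L[x]) is nonpolyhedral for all $x$ in a nonempty open set $V\subset U$. Then there are a matrix $T$, a point $(\bar C,\bar x,\bar a)$ with $\bar x\in V$, and maps $\sigma\in C^2$ and $w\in C^0$ from a neighborhood of this point to $\mathbb R^m$, with the following properties.*

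1. *We have $T\sigma(C,x,a)=a$ and $\sigma(C,x,a)\in S_C^E(x)$. Put $\bar y=\sigma(\bar C,\bar x,\bar a)$. If $(C,x,y)$ is near $(\bar C,\bar x,\bar y)$ and $y\in S_C^W(x)$, then $y=\sigma(C,x,Ty)$.*
2. *For each $(C,x,a)$ there is a $C^2$ curve $y(s)\in Y(x)$, defined for small $s$ of both signs, with $y(0)=\sigma(C,x,a)$, $y'(0)=w(C,x,a)$ and*
$$f_C(x,y(s))=f_C(x,y(0))+O(s^2).\tag{3.2}$$
3. *The vector $(0,w(C,x,a))$ is not tangent at $(x,y(0))$ to the manifold $\mathcal M_C=\{(x',\sigma(C,x',a'))\}$.*

*In particular, $(x,\sigma(C,x,a))$ is degenerate for all $(C,x,a)$ near $(\bar C,\bar x,\bar a)$.*

*Proof.* **Step 1: a value function for the slices.** We may take $V$ to be a ball. Lemma 3.4 applies to $D=Y(x)$ and $g=\lambda\cdot f(x,\cdot)$ whenever $x\in V$ and $\lambda>0$. By (T2), there are a matrix $T$ and an open box $W$ of triples $(x,\lambda,a)$, with $x\in V$ and $\lambda>0$, for which the sliced function is proper and nonpolyhedral. Define
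$$h(x,\lambda,a,c)=\min\{\lambda\cdot f(x,y)+c\cdot y:\ y\in Y(x),\ Ty=a\},$$
with value $+\infty$ on empty slices. This function is concave and positively homogeneous in $(\lambda,c)$, and it is convex in $a$ when $\lambda\ge0$.

For $(x,\lambda,a)\in W$, the function $c\mapsto-h(x,\lambda,a,-c)$ is the conjugate of the sliced function, so it is not polyhedral. By (T1), (T2) and (T4), there is a point $(\bar x,\bar\lambda,\bar a,\bar c)\in W\times\mathbb R^m$ near which $h$ is $C^3$ and $h_{cc}\ne0$. Subscripts on $h$, and on $H$ below, denote derivatives. Rescaling $(\bar\lambda,\bar c)$, we may assume $\bar\lambda\in\Delta$.

Every minimizer $y$ gives a supergradient $(f(x,y),y)$ of $h$ in $(\lambda,c)$. So, wherever $h$ is differentiable, the minimizer is unique and
$$y=h_c,\qquad f(x,y)=h_\lambda.\tag{3.3}$$
Moreover,
$$h(x,\lambda,a,c+T^\top\mu)=h(x,\lambda,a,c)+\mu\cdot a.\tag{3.4}$$
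Hence smoothness of $h$ and the value of $h_{cc}$ are unaffected by adding $T^\top\mu$ to $c$.

**Step 2: the choice of $\bar C$.** Put
$$H(C,x,\lambda,a)=h(x,\lambda,a,C^\top\lambda),\qquad\eta(C,x,\lambda,a)=h_c(x,\lambda,a,C^\top\lambda).$$
Thus $H$ is the minimum of $\lambda\cdot f_C(x,\cdot)$ on the slice, $\eta$ is the minimizer, and $H_\lambda=f_C(x,\eta)$ by (3.3). Let $Z\in\mathbb R^{q\times(q-1)}$ be the derivative of $H_\lambda$ in $a$. Euler's identity $H=\lambda\cdot H_\lambda$ gives $H_a=Z^\top\lambda$.

The matrix $C_0=\mathbf 1\bar c^\top$ satisfies $C_0^\top\bar\lambda=\bar c$. By (3.4), replacing $C_0$ by $C_0+RT$ adds $\lambda^\top Ra$ to $H$, and hence adds $R$ to $Z$. Choose $R$ so that, for $\bar C=C_0+RT$,
$$\operatorname{range}Z(\bar C,\bar x,\bar\lambda,\bar a)=\bar\lambda^\perp .$$
At this point $H_a=0$. The derivative of $H_a$ in $\lambda$ is $Z^\top$, whose kernel $\mathbb R\bar\lambda$ is transversal to $\Delta$. By the implicit function theorem, the equation $H_a=0$ has a locally unique $C^2$ solution $\lambda=\ell(C,x,a)\in\Delta$, and $\ell>0$. Along this solution, $Z$ is injective with range $\ell^\perp$. Put
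$$\sigma(C,x,a)=\eta(C,x,\ell(C,x,a),a).$$

**Step 3: proof of (1).** For $\lambda=\ell(C,x,a)$, the point $a$ is a critical point of the convex function $H(C,x,\lambda,\cdot)$, hence a global minimizer. So $\sigma(C,x,a)$ minimizes $\lambda\cdot f_C(x,\cdot)$ over $Y(x)$, and it is efficient.

Suppose that $\bar y$ minimizes $\mu\cdot f_{\bar C}(\bar x,\cdot)$ over $Y(\bar x)$, where $\mu\in\Delta$. Then the function
$$a\mapsto\mu\cdot f_{\bar C}\bigl(\bar x,\eta(\bar C,\bar x,\bar\lambda,a)\bigr)$$
is minimal at $\bar a$. Therefore $Z^\top\mu=0$, and so $\mu=\bar\lambda$.

Now let $(C,x,y)$ be near $(\bar C,\bar x,\bar y)$, and let $y\in S_C^W(x)$ have weight $\mu\in\Delta$. By compactness of $\Delta$, continuity of $f$ and $Y$, and the uniqueness just proved, $\mu$ is near $\bar\lambda$. The point $y$ is optimal on its slice, and $Ty$ minimizes $H(C,x,\mu,\cdot)$. Hence $\mu=\ell(C,x,Ty)$ and $y=\sigma(C,x,Ty)$.

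**Step 4: proof of (2).** Fix $\dot c$ with $h_{cc}\dot c\ne0$ near the base point. Given $(C,x,a)$, put $\lambda=\ell(C,x,a)$. For $\dot a\in\mathbb R^{q-1}$, consider
$$y(s)=h_c(x,\lambda,a+s\dot a,C^\top\lambda+s\dot c)\in Y(x).$$
By (3.3), $f_C(x,y(s))$ is $C^2$ in $s$. Its derivative at $0$ is $Z\dot a+\zeta$, where $\zeta=(h_{\lambda c}+Ch_{cc})\dot c$.

The point $y(0)$ minimizes $\lambda\cdot f_C(x,\cdot)$ over $Y(x)$. Taking $\dot a=0$ therefore shows $\lambda\cdot\zeta=0$. So there is a unique $\dot a$ with $Z\dot a+\zeta=0$, and it depends continuously on $(C,x,a)$. With this choice, (3.2) holds.

Put $w=y'(0)$. Then $Tw=\dot a$, and $w=h_{cc}\dot c$ if $\dot a=0$. In either case $w\ne0$.

**Step 5: proof of (3).** We first show that $a\mapsto f_C(x,\sigma(C,x,a))=H_\lambda(C,x,\ell(C,x,a),a)$ has injective derivative. Let $\alpha$ be in its kernel, and let $\dot\lambda$ be the derivative of $\ell$ along $\alpha$. Differentiating also the identity $H_a=0$, we obtain
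$$Z\alpha+H_{\lambda\lambda}\dot\lambda=0,\qquad H_{aa}\alpha+Z^\top\dot\lambda=0 .$$
It follows that $\dot\lambda^\top H_{\lambda\lambda}\dot\lambda=\alpha^\top H_{aa}\alpha$. Since $H_{\lambda\lambda}\preceq0\preceq H_{aa}$, both sides vanish. Hence $H_{\lambda\lambda}\dot\lambda=0$, then $Z\alpha=0$, and finally $\alpha=0$.

Suppose that $(0,w)$ were tangent to $\mathcal M_C$. Then $y(s)=\sigma(C,x,a+s\alpha)+o(s)$ for some $\alpha$. By (3.2) and the Lipschitz continuity of $f$, this $\alpha$ lies in the kernel just considered. So $\alpha=0$ and $w=0$, a contradiction.

By (1) and (3), the distance from $(x,y(s))$ to $\operatorname{gph}S_C^W$ is at least a positive multiple of $|s|$ for small $s$. Together with (3.2), this proves degeneracy. ∎

We turn to the remaining case, in which (L[x]) is polyhedral outside a set with empty interior. By (T1) and (T3), there are finitely many connected open definable sets $V_1,\dots,V_k$, with union dense in $U$, on each of which the following statements hold.

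- The vertices of the polyhedron $\Gamma(x)$ are $C^2$ functions $P_j(x)$.
- When faces are labelled by their vertices and extreme recession directions, the labels that occur and the dimensions of the faces do not depend on $x$.
- Each proper face $Q(x)$ is the zero set in $\Gamma(x)$ of an affine function $\phi_Q(x,\cdot)$ that is nonnegative on $\Gamma(x)$ and has $C^2$ coefficients.

A bounded face $G(x)$ lies in the graph of $f(x,\cdot)$, since a face through any other point of $\Gamma(x)$ contains a ray. Let $E_G(x)$ be the linear space parallel to its affine hull. We say that $G$ *turns* if $E_G$ is not constant on the set $V_i$ in question.

**Proposition 3.6.** *Assume (A1) and (A2). In the situation just described, suppose that a bounded face of dimension $q$ turns. Then $\operatorname{gph}S_C^E$ contains a degenerate point for all $C$ in a nonempty open set.*

*Proof.* Let $G$ be that face, and let $G'$ be a facet of $G$. A *marked point* of a bounded face is a convex combination of all its vertices $P_j(x)$ with constant positive weights. It lies in the relative interior of the face.

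**Step 1: the choice of $\bar C$.** Fix a marked point $P'$ of $G'$. There are a marked point $P^0$ of $G$, a parameter $\bar x$ and a direction $\xi$ such that $e=P^0-P'$ satisfies
$$De(\bar x)\xi\notin E_G(\bar x).$$
Otherwise, varying the weights of $P^0$ would show that all differences of vertices of $G$ have their derivatives in $E_G$, so that $E_G$ would be constant.

Choose differences $e_1,\dots,e_{q-1}$ of vertices of $G'$ that form a basis of $E_{G'}(x)$ for $x$ near $\bar x$. Together with $e$, they form a basis of $E_G(x)$.

The linear functionals $(c,\lambda)$ whose set of minimizers over $\Gamma(\bar x)$ is exactly $G(\bar x)$ form a nonempty relatively open cone in $E_G(\bar x)^\perp$. They all have $\lambda>0$, because $G$ is bounded. Replacing $\xi$ by $-\xi$ if necessary, choose such a functional $(\bar c,\bar\lambda)$ with $\bar\lambda\in\Delta$ and
$$(\bar c,\bar\lambda)\cdot De(\bar x)\xi>0 .$$

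Write $L_C(y,t)=t+Cy$. For $C_0=\mathbf 1\bar c^\top$, the map $L_{C_0}$ sends $E_G(\bar x)$ into $\bar\lambda^\perp$. The projection $(y,t)\mapsto y$ is injective on $E_G(\bar x)$. Adding to $C_0$ a suitable matrix with range in $\bar\lambda^\perp$, we therefore obtain $\bar C$ such that
$$\bar C^\top\bar\lambda=\bar c,\qquad L_{\bar C}\,e(\bar x)=0,\qquad (L_{\bar C}\,e_j(\bar x))_{j<q}\ \text{ is a basis of }\bar\lambda^\perp .$$
For $(C,x)$ near $(\bar C,\bar x)$, let $\lambda(C,x)\in\Delta$ be the positive vector orthogonal to all $L_Ce_j(x)$. Put
$$\theta(C,x)=\lambda(C,x)\cdot L_Ce(x).$$
At $(\bar C,\bar x)$ we have $\theta=0$, and the derivative of $\theta$ along $\xi$ is $(\bar c,\bar\lambda)\cdot De(\bar x)\xi>0$.

**Step 2: two facts.** The following statements hold for $(C,x)$ near $(\bar C,\bar x)$.

(i) *If $\theta(C,x)\ge0$, then the $y$-components of the points of $G'(x)$ are efficient.* The functional $\lambda(C,x)\cdot L_C$ is constant on $G'(x)$ and is no smaller at $P^0(x)$. So $G'(x)$ minimizes it over $G(x)$. By continuity, the vertices outside $G(x)$ give strictly larger values. As $\lambda(C,x)>0$, the face $G'(x)$ minimizes the functional over $\Gamma(x)$.

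(ii) *If $\theta(C,x)\ne0$ and $y\in S_C^W(x)$, then $(y,f(x,y))$ lies on a face that does not contain $G(x)$.* This point minimizes $\mu\cdot L_C$ over $\Gamma(x)$ for some $\mu\in\Delta$. Since $L_C$ maps $E_G(x)$ onto $\mathbb R^q$, this functional is not constant on $G(x)$.

**Step 3: a degenerate point.** Fix $C$ near $\bar C$. By the implicit function theorem, there is $x_C$ near $\bar x$ at which $\theta(C,\cdot)$ vanishes and has positive derivative along $\xi$. Then
$$L_Ce(x_C)=\sum_j\alpha_jL_Ce_j(x_C),$$
where $\alpha\to0$ as $C\to\bar C$. Thus $P''=P'+\sum_j\alpha_je_j$ is again a marked point of $G'$, and $L_C(P^0-P'')(x_C)=0$.

For small $s\ge0$, put $x_s=x_C+s\xi$ and
$$\bigl(y_s,f(x_s,y_s)\bigr)=\hat P_s:=(1-s)P''(x_s)+sP^0(x_s)\in G(x_s).$$
By (i), we have $y_0\in S_C^E(x_C)$ and $L_CP''(x_s)\in\Phi_C^E(x_s)$. Moreover,
$$f_C(x_s,y_s)-L_CP''(x_s)=s\,L_C(P^0-P'')(x_s)=O(s^2).$$

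It remains to bound the distance to $\operatorname{gph}S_C^W$ from below. Since $P^0$ lies in the relative interior of $G$, there is $\delta>0$ such that, for small $s$,
$$\phi_Q(x_s,\hat P_s)\ge s\,\phi_Q(x_s,P^0(x_s))\ge\delta s\qquad\text{for every face }Q\not\supset G.$$
Suppose that $(x,y)\in\operatorname{gph}S^W_C$ lies within $\varepsilon s$ of $(x_s,y_s)$. If $\varepsilon$ is small enough, independently of $s$, then $\theta(C,x)>0$. By (ii), $\phi_Q(x,(y,f(x,y)))=0$ for some $Q\not\supset G$. The Lipschitz continuity of $f$ and $\phi_Q$ now gives $\delta s\le K\varepsilon s$, with $K$ independent of $s$ and $\varepsilon$. This is impossible for small $\varepsilon$. Hence $(x_C,y_0)$ is degenerate. ∎

We can now prove the main result.

**Theorem 3.7.** *Assume (A1)–(A3), and fix either solution concept. The following statements are equivalent.*

*(a) The lower-level problem has the form (1.2) on $U$.*

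*(b) For every $C$, the UWSM condition holds and the GVFCQ holds at every point of $\operatorname{gph}S_C$.*

*(c) For a dense set of $C\in\mathbb R^{q\times m}$, the GVFCQ holds at every point of $\operatorname{gph}S_C$.*

*(d) For a dense set of $C\in\mathbb R^{q\times m}$, every point of $\operatorname{gph}S_C$ satisfies (3.1) with some $\gamma>1/2$.*

*If (a) fails, then $\operatorname{gph}S_C^E$ contains a degenerate point for all $C$ in a nonempty open set.*

*Proof.* Proposition 3.3 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. The last assertion implies (d)⇒(a), so it suffices to prove that assertion.

Suppose that no nonempty open set of matrices $C$ has the stated property. By Proposition 3.5, the nonpolyhedral parameters form a set with empty interior. By Proposition 3.6, no bounded $q$-dimensional face turns on any of $V_1,\dots,V_k$.

The direction space of a polytope of dimension at least $q$ is the sum of the direction spaces of its $q$-dimensional faces. Hence, as $x$ ranges over $V_1\cup\dots\cup V_k$, the bounded faces of $\Gamma(x)$ of dimension at least $q$ have only finitely many direction spaces.

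Fix such an $x$, and let $r=\dim Y(x)$. Every point $(y,f(x,y))$ with $y\in Y(x)$ lies on a bounded face. Indeed, it minimizes the functional $(c,\mathbf 1)$ over $\Gamma(x)$ whenever $-c$ is a subgradient of $\mathbf 1\cdot f(x,\cdot)$ at $y$. Consequently, the projections of the bounded $r$-dimensional faces cover $Y(x)$, and $f(x,\cdot)$ is affine on each of them. Each facet of $Y(x)$ contains the projection of a bounded face of dimension $r-1$, and $r-1\ge q$ by (A3).

It follows that each of the following ranges over a finite set independent of $x$:

- the direction space of $Y(x)$;
- the direction spaces of the facets of $Y(x)$;
- the linear parts of the affine pieces of $f_i(x,\cdot)$, as functionals on the direction space of $Y(x)$.

Let the rows $B_j$ of $B$ include, with both signs, bases of the orthogonal complements of all spaces of the first two kinds. Let the rows $A_{ij}$ of $A_i$ be extensions to $\mathbb R^m$ of the functionals of the third kind. For $x\in U$, put
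$$b_j(x)=\max_{y\in Y(x)}B_jy,\qquad\beta_{ij}(x)=\min_{y\in Y(x)}\bigl(f_i(x,y)-A_{ij}y\bigr).$$
These functions are locally Lipschitz by (A1), and (1.2) holds on $V_1\cup\dots\cup V_k$.

For arbitrary $x\in U$, take $x_l\to x$ in this dense set. If $By\le b(x)$, Hoffman's lemma gives
$$d(y,Y(x_l))\le\kappa\|b(x_l)-b(x)\|\to0,$$
so $y\in Y(x)$. The reverse inclusion follows from the definition of $b$. The formula for $f_i$ passes to the limit by continuity of $Y$, $f$ and $\beta_i$. Thus (a) holds. ∎

**Remark 3.8.** A locally Lipschitz function of $(x,f_C(x,y))$ that vanishes on $\operatorname{gph}\Phi_C$ is locally bounded by a multiple of $\rho_C$. No such residual restores the error bound at a degenerate point. The LUWSM condition, through which the sufficient conditions in [12, Section 3] pass, fails there as well.

## 4. Necessary optimality conditions

The failure of a constraint qualification need not affect the optimality conditions derived from it. In the nonpolyhedral case, we show that it does. For a smooth scalar objective $F$, the multiplier rule of [12, Theorem 4.4] at $(\hat x,\hat y)$ asks for $v^*\in\mathbb R^q$ with
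$$\begin{aligned}0\in{}&\nabla F(\hat x,\hat y)+\partial\langle v^*,f_C\rangle(\hat x,\hat y)+N\bigl((\hat x,\hat y);\operatorname{gph}Y\bigr)\\&+\bigl[D^*\Phi_C(\hat x,f_C(\hat x,\hat y))(-v^*)+N(\hat x;X)\bigr]\times\{0\},\end{aligned}\tag{4.1}$$
where $D^*$ is the limiting coderivative. For $\tau\in\mathbb R^{n+m}$, put $F_\tau(x,y)=\frac12\|(x,y)-\tau\|^2$.

**Theorem 4.1.** *Assume (A1)–(A3). Let $X\subset U$ be closed, and suppose that (L[x]) is nonpolyhedral for all $x$ in a nonempty open subset of $X$. Then there is a nonempty open set of pairs $(C,\tau)$ for which, under either solution concept, the problem*
$$\min\ F_\tau(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S_C(x)$$
*has a unique global solution $(\hat x,\hat y)$, and this solution has the following properties.*

1. *No $v^*$ satisfies (4.1) with $F=F_\tau$, even if the set in square brackets is replaced by $\mathbb R^n$.*
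2. *For no $\kappa>0$ and $\gamma>1/2$ is $(\hat x,\hat y)$ a local minimizer of $F_\tau+\kappa\rho_C^\gamma$ over $\{(x,y):x\in X,\ y\in Y(x)\}$.*

*Proof.* Apply Proposition 3.5 to the given open subset of $X$. Write
$$u=(x,a),\qquad\bar u=(\bar x,\bar a),\qquad\pi(C,u)=(x,\sigma(C,x,a)),\qquad\bar\pi=(\bar x,\bar y).$$
The derivative $D_u\pi$ is injective, because $T\sigma=a$. The Hessian of $u\mapsto F_\tau(\pi(C,u))$ equals $D_u\pi^\top D_u\pi+O(\|\pi-\tau\|)$. So this function is strictly convex on a fixed small closed ball $\mathcal B$ around $\bar u$, for all $(C,\tau)$ near $(\bar C,\bar\pi)$. We take $\mathcal B$ so small that its $x$-components lie in $X$.

By Proposition 3.5(1), there is $r>0$ such that, for $C$ near $\bar C$, all points of $\operatorname{gph}S_C^W$ within distance $r$ of $\bar\pi$ belong to $\pi(C,\mathcal B)$. If $\tau$ and $\pi(C,\bar u)$ are within $r/4$ of $\bar\pi$, all other feasible points are farther from $\tau$ than $\pi(C,\bar u)$ is. The bilevel problem therefore has the unique global solution $\pi(C,u(C,\tau))$, where $u(C,\tau)$ is the minimizer over $\mathcal B$. This minimizer depends continuously on $(C,\tau)$.

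By Proposition 3.5(3), there is a normal $\nu$ to $\mathcal M_{\bar C}$ at $\bar\pi$ with $\nu\cdot(0,w(\bar C,\bar u))\ne0$. Put $\bar\tau=\bar\pi+\varepsilon\nu$ with small $\varepsilon>0$. Then $\bar u$ is a critical point of the strictly convex function above, so $u(\bar C,\bar\tau)=\bar u$. By continuity, for all $(C,\tau)$ near $(\bar C,\bar\tau)$,
$$\nabla_yF_\tau(\hat x,\hat y)\cdot w\ne0,\qquad\text{where }w=w(C,u(C,\tau)).\tag{4.2}$$

Let $y(s)$ be the curve of Proposition 3.5(2) through $\hat y$. Along it, $\rho_C=O(s^2)$. By (4.2), $F_\tau$ decreases linearly for one sign of $s$. This proves (2).

For (1), we show that the $y$-components of the second and third terms in (4.1) are orthogonal to $w$.

The $y$-component of a Fréchet normal to $\operatorname{gph}Y$ is normal to the corresponding convex fiber. Since $Y$ is continuous, the same holds for limiting normals. The curve $y(s)$ lies in $Y(\hat x)$ for both signs of $s$, so every normal to $Y(\hat x)$ at $\hat y$ is orthogonal to $w$.

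Next, $\partial\langle v^*,f_C\rangle$ is contained in $\sum_iv_i^*\partial^c(f_C)_i$, where $\partial^c$ is Clarke's subdifferential. The $y$-component $g_i$ of an element of $\partial^c(f_C)_i(\hat x,\hat y)$ is a subgradient of the convex function $(f_C)_i(\hat x,\cdot)$ at $\hat y$ [3, Proposition 2.5.3]. By (3.2),
$$g_i\cdot(y(s)-\hat y)\le O(s^2)$$
for both signs of $s$. Hence $g_i\cdot w=0$.

Taking the inner product of (4.1) with $(0,w)$ now contradicts (4.2). ∎

**Remark 4.2.** The same examples serve for any number $p$ of upper-level objectives, with $F=(F_\tau,\dots,F_\tau)$. By part (1), no improved estimate of $D^*\Phi_C$ can rescue (4.1) at these solutions. Theorem 4.1 does not cover polyhedral problems with turning faces. For those we have proved failure of the GVFCQ, but not of the multiplier rule.

## 5. Application to specific lower-level problems

Take $f=0$ and a family $Y$ satisfying (A1)–(A3), given for instance by second-order cone or semidefinite constraints. By Theorem 3.7, the GVFCQ fails somewhere for an open set of linear objectives, unless the constraints can be rewritten as $By\le b(x)$. The examples below illustrate this and test the hypotheses. In the first four, the data do not depend on $x$.

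**Example 5.1 (the good and the bad perturbations can both have interior).** Let $q=2$, $f=0$ and $Y=\{y\in\mathbb R^3:y_1^2+y_2^2\le1,\ |y_3|\le1\}$. Consider
$$C'=\begin{pmatrix}1&0&1\\1&0&-1\end{pmatrix},\qquad C''=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$
The efficient set for $C'$ is the segment $\{(-1,0,t):|t|\le1\}$. The curve $(-\cos s,\sin s,0)$ shows that its midpoint is degenerate. Theorem 3.7 provides an open set of matrices with a degenerate point.

Now let $C$ be near $C''$, and let $y^*$ be weakly efficient with weight $\mu$. The third entry of $C^\top\mu$ is at least $1/2$, and the weighted problem splits over the disc and the interval. Hence $y^*_3=-1$ and
$$\mu\cdot C(y-y^*)\ge\tfrac12(y_3-y_3^*)\qquad(y\in Y).$$
The first two columns of $C$ are independent, so $\|y-y^*\|\le K\|C(y-y^*)\|$. Thus the GVFCQ holds everywhere for an open set of matrices, although the efficient set for $C''$ is a circular arc. In particular, "dense" cannot be replaced by "nonempty open" in Theorem 3.7(c).

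**Example 5.2 (the dimension bound is sharp).** Let $m=q\ge2$ and $f=0$, and let $Y$ be the unit ball. For invertible $C$, the isomorphism $(x,y)\mapsto(x,Cy)$ maps $\operatorname{gph}S_C$ onto $\operatorname{gph}\Phi_C$, so the GVFCQ holds everywhere. Hence (A3) cannot be relaxed to $\dim Y(x)\ge q$.

**Example 5.3 (the exponent is sharp).** Let $m>q$, let $Y$ be the unit ball, and let $f_i(y)=\|y\|^2$ for all $i$. If $y^*$ is weakly efficient with weight $\mu$, then for $y\in Y$,
$$\|y-y^*\|^2\le\mu\cdot\bigl(f_C(y)-f_C(y^*)\bigr)\le\|f_C(y)-f_C(y^*)\| .$$
So (3.1) holds with $\gamma=1/2$ for every $C$, while (1.2) fails.

**Example 5.4 (definability is needed for every $q$).** Let $m>q$ and $f=0$, and let $e_1,\dots,e_m$ be the standard basis. Let $Y$ be the part of $[-1,1]^m$ on which
$$\cos(1/k)\,y_m\pm\sin(1/k)\,y_i\le1\qquad(i<m,\ k\ge1).$$
This set contains the unit ball and has infinitely many facets. Its only point with $y_m=1$ is $e_m$, where the normal cone is $\mathbb R_+e_m$.

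Suppose that $C$ has rank $q$ and that $e_m$ is not in its row space. These matrices form an open dense set. The compact set $S_C^W$ then misses $e_m$, so it lies in $\{y_m\le1-2\delta\}$ for some $\delta>0$. On $\{y_m\le1-\delta\}$, the set $Y$ agrees with a polytope $Y'\supset Y$ defined by finitely many of the constraints.

For $z\in\Phi_C$, the convex set $\Xi=\{y'\in Y':Cy'\le z\}$ meets $S_C$. Its part in $\{y_m\le1-\delta\}$ lies in $S_C$, and hence in $\{y_m\le1-2\delta\}$. By connectedness, $\Xi\subset S_C$. Hoffman's lemma for $Y'$ gives $d(y,S_C)\le\kappa\|Cy-z\|$ for all $y\in Y$, with $\kappa$ independent of $z$. So (c) holds and (a) fails.

**Example 5.5 (without definability, even all perturbations do not suffice).** Let $q=1$, $U=(-1,1)$ and $Y(x)=[-1,1]^2$. Put $\Sigma=\{0,\pm1,\pm\frac12,\pm\frac14,\dots\}$ and
$$r(x,t)=\bigl|\,t|t|-x\,\bigr|,\qquad g(x,t)=\max_{s\in\Sigma}\ \min_{|t'|\le1}\{r(x,t')+s(t-t')\},\qquad f(x,y)=g(x,y_1).$$
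The function $g$ is Lipschitz and is convex in $t$. Its one-sided derivatives in $t$ lie in $\Sigma$. We claim that
$$r(x,t)/32\le g(x,t)\le r(x,t)\qquad(|t|\le1).\tag{5.1}$$

The upper bound and $g\ge0$ are clear. Let $t_x$ be the zero of $r(x,\cdot)$, and put $\omega=|t|+|t_x|$. Then
$$\tfrac12|t-t_x|\,\omega\le r(x,t)\le|t-t_x|\,\omega .$$
By symmetry, suppose $t>t_x$. Put $t_0=(t+t_x)/2$, and choose $s\in\Sigma\cap[\omega/16,\omega/8]$. For $t'\ge t_0$ we have $|t'|+|t_x|\ge\omega/4$. Hence $s(t'-t_0)\le r(x,t')$ for all $t'$. It follows that $g(x,t)\ge s(t-t_0)\ge r(x,t)/32$, which proves (5.1).

Let $C=(c_1,c_2)$. The problem separates, and its $y_2$-part is linear and independent of $x$. If $c_1\ne0$, the nonzero slopes of $g(x,t)+c_1t$ are bounded away from zero uniformly in $x$, so the minima are uniformly weak sharp. If $c_1=0$, the distance from $(x,t)$ to the graph of $x\mapsto t_x$ is at most $r(x,t)\le32\,g(x,t)$.

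Since the optimal value function is Lipschitz, the GVFCQ holds everywhere for every $C$. Yet (5.1) shows that $g(0,t)$ is comparable to $t^2$. So (L[0]) is not polyhedral, and the LUWSM condition fails at the origin for $C=0$.
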